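\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\def\Ds{{\cal D}}
\def\Itm{{\cal I}}
\def\Out{{\cal C}}
\def\Lev{{\cal L}}
\def\FI{\mathsf{FI}}
\def\TFI{\mathsf{TFI}}
\def\miss{\mathsf{miss}}
\def\Opt{\mathsf{M}}
\def\tfreq{t_\pi}
\def\Ex{\mathbf{E}}
\def\eps{\varepsilon}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Finding Almost All the True Frequent Itemsets:\\ A Sharp Cubic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
The True Frequent Itemsets (TFIs) of an unknown distribution on transactions are
the itemsets that it generates with probability at least $\theta$. Algorithms for
extracting them from a sample guarantee the absence of false positives, but their
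\emph{recall}, the fraction of the TFIs that they report, has been assessed by
experiment. In this work we determine the best recall that can be guaranteed. No
sample size suffices at a threshold fixed in advance, so we average over
thresholds, taking $\sqrt\theta$ uniform. With $m$ items and $n\gg m^3$
transactions, the optimal worst-case fraction of missed TFIs, among algorithms that
report a false positive with probability at most $\delta$, is
\[
(1-\delta+o(1))\,\frac{\sqrt2}{3}\sqrt{\frac{(m\ln 2)^3}{n}}
\]
as $m\to\infty$. For $n\ll m^3$, no algorithm is asymptotically better in the worst
case than one that ignores the data, although $n\gg m$ suffices to estimate all
frequencies. If a vanishing fraction $\alpha$ of the output may be spurious, the
critical sample size becomes $m^2\min\{m,\ln(1/\alpha)\}$, and we find the exact
leading constant along this whole trade-off. The upper bounds come from a new
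frequency threshold computed from the histogram of the observed frequencies. The
lower bounds hold for all algorithms.
\end{abstract}

{\bf Keywords:} Frequent itemsets, Recall, False positives, Sample complexity,
Minimax lower bounds.

\section{Introduction}\label{sec:intro}

Frequent itemsets~\cite{AgrawalIS93} are usually mined in order to learn about the
process behind a dataset. Riondato and Vandin~\cite{RiondatoV14} made this precise.
The transactions are independent samples from an unknown distribution $\pi$, and the
target is the collection of \emph{True Frequent Itemsets} (TFIs), those contained in
a random transaction with probability at least $\theta$. They set two goals: with
probability at least $1-\delta$ the output should have no false positives, and it
should include as many TFIs as possible. They proved that their algorithm meets the
first goal. For the second they measured the \emph{recall} on benchmarks, and found
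that almost all the TFIs were reported. We ask the question that this leaves open:
\emph{how many transactions does it take to find almost all the TFIs without false
positives?}

It may seem that accurate estimates are enough. With $m$ items, $O(m/\eps^2)$
transactions give all frequencies to within $\eps$, and mining at $\theta+\eps$ then
loses only itemsets close to the threshold. But these may be nearly all the TFIs.
Consider a survey with $m=1{,}000$ statements, in which every respondent agrees with
all statements except one, chosen uniformly. An itemset of size $k$ has true frequency
$1-k/m$. For $\theta=0.75$ the TFIs are the itemsets of size at most $250$, and fewer
than one in $50{,}000$ of them has true frequency at least $0.76$.

The recall therefore depends on two quantities. One is the safety margin added to
$\theta$, which is of order $\sqrt{m/n}$ for $n$ transactions. The other is the rate
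at which the logarithm of the number of TFIs varies with $\theta$, which is $O(m)$ on
average. Their product suggests that $m^3$ transactions are enough. It does not tell
us whether that many are needed. An algorithm does not have to use a threshold, may
choose which TFIs to give up, and can exploit the strong dependencies among itemsets.
We show that in the worst case these freedoms do not help, even in the leading
constant.

\subsection{Our contributions.}
We allow a fraction $\alpha$ of the output to be false positives; $\alpha=0$ is the
setting of~\cite{RiondatoV14}. With the convention $\ln(1/0)=\infty$, let
\begin{equation}\label{eq:phi}
g(y)=\sqrt{\min\{y,\ln(1/\alpha)\}},\qquad
\Phi=\frac{1}{\sqrt{2n}}\int_0^{m\ln2}g(y)\,dy\enspace.
\end{equation}
The asymptotic results below are for $m\to\infty$ and $\alpha\to0$, with $\delta$ fixed.
\begin{itemize}
\item We give a distribution-free algorithm that computes a frequency threshold, and a
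finite-sample bound on the fraction of TFIs that it misses, on average over
$\sqrt\theta\in(0,1]$. The bound is $(1+o(1))\Phi$ for \emph{every} distribution. When
very small thresholds are excluded, $m\ln2$ is replaced by the logarithm of the number
of TFIs (Thms.~\ref{thm:precision} and~\ref{thm:recall}).
\item We prove that the optimal worst-case missed fraction, over all algorithms, is
$(1-\delta+o(1))\Phi$ when $\Phi\to0$ (Thm.~\ref{thm:sharp}). The factor $1-\delta$
only reflects the option of reporting everything with probability $\delta$. Solving
$\Phi=\eta$ for $n$ gives
\[
n=\frac{2(\ln2)^3}{9}\,\frac{m^3}{\eta^2}\quad\text{if }\alpha=0,
\qquad
n\sim\frac{(\ln2)^2}{2}\,\frac{m^2\ln(1/\alpha)}{\eta^2}
\quad\text{if }\ln(1/\alpha)=o(m)\enspace.
\]
Excluding the last few false positives thus costs a factor almost linear in $m$.
\item We show that the order $\Phi$ is also optimal on every fixed interval of
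thresholds, and that when $\Phi\to\infty$ the best worst-case recall tends to
$\delta$, which can be had without looking at the data (Thm.~\ref{thm:window}).
\end{itemize}

\paragraph*{Outline.}
Section~\ref{sec:prevwork} discusses related results, and Sect.~\ref{sec:prelims}
states the problem and the tools. In Sect.~\ref{sec:growth} we study how the number of
TFIs depends on the threshold. The algorithm is in Sect.~\ref{sec:main}, the lower
bounds are in Sect.~\ref{sec:lower}, and open questions are in Sect.~\ref{sec:concl}.

\section{Previous work}\label{sec:prevwork}

Sample sizes for approximating all frequencies were obtained from Chernoff and union
bounds~\cite{Toivonen96,ChakaravarthyPS09}, from the VC-dimension~\cite{RiondatoU14},
and from Rademacher averages~\cite{RiondatoU15}. Liberty et al.~\cite{LibertyMTU16}
proved space lower bounds for this task. These results concern errors in
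\emph{frequency}, and they leave the itemsets near the threshold undecided, however
many there are.

Riondato and Vandin~\cite{RiondatoV14} reduce the margin by bounding the VC-dimension
of the negative border of the TFIs. The TFP-R algorithm of Pellegrina et
al.~\cite{PellegrinaCVR20} uses Monte-Carlo Rademacher averages and variance-aware
tail bounds. Both works prove that false positives are controlled and evaluate the
recall experimentally. We know of no earlier distribution-free bound, upper or lower,
on the fraction of TFIs that can be reported. For $\alpha=0$ the \emph{order} of our
upper bound is elementary: averaging the loss of a union bound over all itemsets gives
$(3/2+o(1))\Phi$. What requires work is the constant, the dependence on $\alpha$, and
the lower bound, which applies in particular to the algorithms
of~\cite{RiondatoV14,PellegrinaCVR20}.

For $\alpha>0$ our requirement is known as control of the false discovery
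proportion~\cite{LehmannR05}. Optimal trade-offs between false and missed discoveries
were derived by Arias-Castro and Chen~\cite{AriasCastroC17}, Rabinovich et
al.~\cite{RabinovichRJW20}, and Abraham et al.~\cite{AbrahamCR24}. These works consider
independent statistics and sparse signals of prescribed strength. In our setting
$2^m$ dependent statistics are computed from a sample that may have polynomial size,
and nothing is assumed about their distance from the threshold.

Two ideas that we use come from learning theory. Langford and
McAllester~\cite{LangfordM04} estimate the size of a union bound from the histogram of
empirical errors, and our threshold is built in the same spirit. The fact that a
random threshold is unlikely to be critical is used by Impagliazzo et
al.~\cite{ImpagliazzoLPS22} to obtain replicable algorithms.

\section{Preliminaries}\label{sec:prelims}

\subsection{Itemsets mining, precision, and recall.}
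Let $\Itm$ be a set of $m$ items and $\pi$ a distribution on $2^\Itm$. A dataset $\Ds$
consists of $n$ independent transactions drawn from $\pi$. For an itemset
$A\subseteq\Itm$, possibly empty, $\tfreq(A)$ is the probability that a transaction
contains $A$, and $f_\Ds(A)$ is the fraction of transactions of $\Ds$ that do. Let
\[
\FI(\Ds,\theta)=\{A: f_\Ds(A)\ge\theta\},\qquad
\TFI(\pi,\theta)=\{A:\tfreq(A)\ge\theta\}\enspace.
\]
We write $\TFI$ when the arguments are clear. An \emph{algorithm} is any measurable,
possibly randomized, map from $\Ds$ and $\theta\in(0,1]$ to a collection $\Out$ of
itemsets.

\begin{definition}
Let $\alpha\in[0,1/2)$ and $\delta\in(0,1)$. The output $\Out$ is \emph{precise} if
$|\Out\setminus\TFI|\le\alpha|\Out|$. An algorithm is \emph{$(\alpha,\delta)$-valid}
if, for every $\pi$ and $\theta$, its output is precise with probability at least
$1-\delta$. Its \emph{missed fraction}, or one minus its expected recall, is
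\[
\miss(\pi,\theta)=\frac{\Ex\,|\TFI(\pi,\theta)\setminus\Out|}{|\TFI(\pi,\theta)|}\enspace.
\]
\end{definition}

Nothing useful can be promised at one given threshold.

\begin{fact}
For every $n$, every $\theta$, and every valid algorithm, there is a $\pi$ with
$\miss(\pi,\theta)\ge(1-\delta)(1-2^{-m})$.
\end{fact}
\begin{proof}
Let a transaction be $\Itm$ with probability $p$ and empty otherwise. If $p<\theta$,
an output containing a non-empty itemset is not precise, so it has probability at most
$\delta$. This probability is a polynomial in $p$, so the bound persists at
$p=\theta$, where all $2^m$ itemsets are TFIs.
\end{proof}

\paragraph{Goal.} We want to determine
\[
\Opt=\inf\ \sup_\pi\int_0^1\miss(\pi,u^2)\,du\enspace,
\]
where the infimum is over the $(\alpha,\delta)$-valid algorithms. We average over
$u=\sqrt\theta$ because on this scale all small frequencies have about the same
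sampling noise. For fixed $0<\theta_1<\theta_2<1$, we define
$\Opt[\theta_1,\theta_2]$ in the same way, with $\theta$ uniform in
$[\theta_1,\theta_2]$.

In all asymptotic statements $m\to\infty$, $\delta$ is fixed, $n$ and $\alpha$ depend
on $m$, and $\alpha\to0$ (possibly $\alpha=0$). Let
$\Lambda=\min\{m,\ln(1/\alpha)\}$, so that $\Lambda\to\infty$. Since
$y\Lambda/m\le g(y)^2\le\Lambda$ for $0\le y\le m$, we have
\begin{equation}\label{eq:order}
\frac{m\sqrt\Lambda}{3}\le\int_0^{m\ln2}g(y)\,dy\le m\sqrt\Lambda,
\qquad\text{hence}\qquad \Phi=\Theta\bigl(m\sqrt{\Lambda/n}\bigr)\enspace.
\end{equation}

\subsection{Probabilistic tools.}
For $A\ne\emptyset$ let $y_A=\sqrt{2n\,\tfreq(A)}$ and
$\hat y_A=\sqrt{2n\,f_\Ds(A)}$. The empty itemset is always a TFI, and we set
$y_\emptyset=\hat y_\emptyset=+\infty$. We write $z_+=\max\{z,0\}$.

\begin{fact}[Okamoto~\cite{Okamoto59}]\label{fact:okamoto}
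For $A\neq\emptyset$ and $s\ge0$, we have $\Pr(\hat y_A\ge y_A+s)\le e^{-s^2}$ and
$\Pr(\hat y_A\le y_A-s)\le e^{-s^2/2}$.
\end{fact}

\begin{fact}[Marchal and Arbel~\cite{MarchalA17}]\label{fact:beta}
If $X$ has distribution $\mathrm{Beta}(a,b)$ and $z\ge0$, then $\Pr(X-\Ex X\ge z)$ and
$\Pr(\Ex X-X\ge z)$ are at most $e^{-2(a+b)z^2}$. The variance of $X$ is at most
$1/(4(a+b))$.
\end{fact}

The next two statements are standard; see~\cite{BoucheronLM13}. The first follows from
the Sudakov--Fernique comparison with independent variables and the Gaussian
Poincar\'e inequality. The second follows from symmetrization and Massart's lemma.

\begin{fact}\label{fact:max}
\begin{enumerate}
\item Let $G_1,\dots,G_k$ be centered and jointly Gaussian, with variances at most $1$
and $\Ex(G_a-G_b)^2\ge2v$ for $a\ne b$. Then $\max_aG_a$ has variance at most $1$ and
expectation at least $(1-o(1))\sqrt{2v\ln k}$, where $o(1)$ depends only on
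$k\to\infty$.
\item Let $E_1,\dots,E_D$ be independent and centered, and let $U\subset[-1,1]^D$ have
$k$ elements. Then
$\Ex\max_{u\in U}|\sum_iu_iE_i|\le2\sqrt{2\ln(2k)\sum_i\Ex E_i^2}$.
\end{enumerate}
\end{fact}

\section{The growth of the collection of TFIs}\label{sec:growth}
In this section we show that the number of TFIs changes slowly around most thresholds,
and we compute the average cost of a margin. Fix $\pi$ and $\theta_0\in[0,1]$, and let
\[
x_0=\sqrt{2n\theta_0},\quad N(y)=|\{A:y_A\ge y\}|,\quad
h(y)=\ln N(\max\{y,x_0\}),\quad H=\ln|\TFI(\pi,\theta_0)|\enspace.
\]
The step function $h$ is left-continuous and decreases from $H$ to $0$. Let $\mu$ be
the measure with an atom of mass $h(y)-h(y^+)$ at each jump $y$. Its total mass is $H$.

\begin{definition}
A point $x$ is \emph{regular} if $|h(y)-h(x)|\le|y-x|$ for all real $y$.
\end{definition}

\begin{lemma}\label{lem:regular}
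The points that are not regular have Lebesgue measure at most $2H$.
\end{lemma}
\begin{proof}
This is the usual argument for the Hardy--Littlewood maximal inequality. Each such
point lies in an open interval $I$ with $\mu(I)>|I|$. A compact subset of the union of
these intervals is covered by finitely many of them, and in a minimal subcover no
point belongs to three intervals. The total length of that subcover is at most $2H$.
\end{proof}

\begin{lemma}\label{lem:average}
Let $\phi(t)=\min\{1,4e^{-t_+^2/8}\}$ and $a\ge0$. Then
\[
\int_{x\ge x_0\ \mathrm{regular}}\ \frac1{N(x)}
\sum_{A\ne\emptyset:\ y_A\ge x}\phi\bigl(y_A-x-g(h(x))-a\bigr)\,dx
\ \le\ \int_0^Hg(v)\,dv+(2a+12)H\enspace.
\]
\end{lemma}
\begin{proof}
For $y\ge x\ge x_0$, the number of itemsets with $y_A=y$, divided by $N(x)$, is at most
$1-N(y^+)/N(y)\le\mu(\{y\})$. The left side is therefore at most
$\sum_y\mu(\{y\})J(y)$, where
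\[
J(y)=\int_{x\le y\ \mathrm{regular}}\phi\bigl(y-x-g(h(x))-a\bigr)\,dx\enspace.
\]
The intervals $(h(y^+),h(y)]$ have lengths $\mu(\{y\})$ and partition $(0,H]$. So it
suffices to prove $J(y)\le g(v)+2a+12$ for every $v\ge h(y^+)$.

The points with $y-x\le g(v)$ contribute at most $g(v)$. For any other regular point
write $y-x=g(v)+t$ with $t>0$. Regularity gives $h(x)\le v+(y-x)$, and therefore
\[
g(h(x))^2\le g(v)^2+g(v)+t\le\bigl(g(v)+1+t/2\bigr)^2\enspace.
\]
These points contribute at most
$\int_0^\infty\phi(t/2-1-a)\,dt=2(a+1)+2\int_0^\infty\phi$. Finally, with
$t_0=\sqrt{8\ln4}$, we have $\int_0^\infty\phi\le t_0+4/t_0<5$.
\end{proof}

\section{Finding almost all the True Frequent Itemsets}\label{sec:main}
Let $x=\sqrt{2n\theta}$, and suppose that we report the itemsets with
$\hat y_A\ge x+k$. By Fact~\ref{fact:okamoto}, the number $F_k$ of false positives
satisfies
\begin{equation}\label{eq:softcount}
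\Ex F_k\le\sum_{A:\ y_A<x}e^{-(k+x-y_A)^2}\le Ze^{-k^2},
\qquad\text{where}\quad Z=\sum_Ae^{-(x-y_A)_+^2}\enspace.
\end{equation}
At a regular point $Z$ is comparable to the number of TFIs. A margin $k$ of about
$\sqrt{h(x)}$ then removes all false positives, and a margin of about
$\sqrt{\ln(1/\alpha)}$ leaves only a fraction $\alpha$. We do not know $Z$, or whether
$x$ is regular. But $Z$ is a single number, and it can be bounded from the data with no
union bound.

Let $w=\sqrt{2\ln(4/\delta)}$ and $\hat N(y)=|\{A:\hat y_A\ge y\}|$. The algorithm
computes
\[
\hat Z=2\sum_Ae^{-(x-w-\hat y_A)_+^2},\qquad
V_k=\left\lfloor\frac{2^{k+1}}{\delta}\,\hat Z\,e^{-k^2}\right\rfloor\enspace,
\]
and finds the least integer $\hat k\ge1$ with $V_{\hat k}\le\alpha\hat N(x+\hat k)$.
Such an integer exists because $V_k=0$ for large $k$. The output is
\[
\Out=\{A:\hat y_A\ge x+\hat k\}=\FI(\Ds,\hat\theta)\cup\{\emptyset\},
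\qquad \hat\theta=\bigl(\sqrt\theta+\hat k/\sqrt{2n}\bigr)^2\enspace.
\]

\subsection{Precision.}
\begin{theorem}\label{thm:precision}
The algorithm is $(\alpha,\delta)$-valid for all $m$ and $n$.
\end{theorem}
\begin{proof}
Call $A$ \emph{low} if $\hat y_A<y_A-w$. This has probability at most $\delta/4$. By
Markov's inequality, with probability at least $1-\delta/2$ the low itemsets account
for at most half of the sum $Z$. Every other itemset has $x-w-\hat y_A\le x-y_A$, so
in this case $\hat Z\ge Z$.

By~\eqref{eq:softcount} and Markov's inequality, $F_k\le2^{k+1}Ze^{-k^2}/\delta$ holds
for all $k\ge1$ with probability at least $1-\delta/2$. If both events occur, then
$F_k\le V_k$ for all $k$, because $F_k$ is an integer. In particular
$F_{\hat k}\le\alpha\hat N(x+\hat k)=\alpha|\Out|$.
\end{proof}

\subsection{Recall.}
We use the notation of Sect.~\ref{sec:growth}; the parameter $\theta_0$ appears only in
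the analysis. Let $x_1=0$ if $\theta_0=0$, and $x_1=x_0+w+2\sqrt m$ otherwise.

\begin{lemma}\label{lem:margin}
If $x\ge x_1$ is regular and $s\ge0$, then
$\Pr\bigl(\hat k>g(h(x))+w+5+s\bigr)\le3e^{-s^2/2}$.
\end{lemma}
\begin{proof}
Let $d_A=(x-w-y_A)_+$. If $d_A>0$, the term of $A$ in the sum defining $\hat Z$ is at
most $e^{-d_A^2/4}$ unless $\hat y_A\ge y_A+d_A/2$, which has probability at most
$e^{-d_A^2/4}$. Hence $\Ex\hat Z\le4\sum_Ae^{-d_A^2/4}$.

The itemsets with $y_A<x_0$, if any, contribute at most $2^me^{-m}\le1$ to this sum.
By regularity, at most $e^{w+i+1}N(x)$ of the others have $\lfloor d_A\rfloor=i$.
Since $\sum_{i\ge0}e^{i-i^2/4}\le4e$,
\begin{equation}\label{eq:ez}
\Ex\hat Z\le4(1+4e^2)\,e^{w}N(x)\le e^{w+5}N(x)\enspace.
\end{equation}

Let $r=g(h(x))$ and $k=\lceil r+w+s+4\rceil$. With probability at least
$1-3e^{-s^2/2}$ we have both
\[
\hat Z\le e^{w+5+s^2/2}N(x)\qquad\text{and}\qquad
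\hat N(x+k)\ge\tfrac12N(x+k+s)\ge\tfrac12e^{-k-s}N(x)\enspace.
\]
The first is Markov's inequality. For the second, each itemset counted by $N(x+k+s)$
has $\hat y_A<x+k$ with probability at most $e^{-s^2/2}$, and we apply Markov's
inequality and then regularity. Now $4/\delta=e^{w^2/2}$, and
\[
k^2-2k\ge(r+w+s+3)^2-1\ge r^2+w^2/2+w+s^2/2+s+5\enspace.
\]
It follows that
\[
V_k\le\tfrac12N(x)\,e^{w^2/2+w+5+s^2/2+k-k^2}
\le\tfrac12N(x)\,e^{-r^2-k-s}
=\tfrac12e^{-k-s}\max\{1,\alpha N(x)\}\enspace.
\]
If the maximum equals $1$ then $V_k=0$, and otherwise $V_k\le\alpha\hat N(x+k)$. In
both cases $\hat k\le k$.
\end{proof}

\begin{theorem}\label{thm:recall}
For all $m$, $n$, $\alpha$, $\delta$, every distribution $\pi$, and every
$\theta_0\in[0,1]$ with $x_1\le\sqrt{2n}$, the algorithm satisfies
\[
\int_{x_1/\sqrt{2n}}^1\miss(\pi,u^2)\,du\le
\frac1{\sqrt{2n}}\left(\int_0^Hg(y)\,dy+(2w+24)H\right),
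\qquad H=\ln|\TFI(\pi,\theta_0)|\enspace.
\]
In particular, for $\theta_0=0$, the average over $u\in(0,1]$ is at most
$\Phi+(2w+24)\,m\ln2/\sqrt{2n}$.
\end{theorem}
\begin{proof}
Let $x\ge x_1$ be regular and $R=g(h(x))+w+5$. An itemset with $y_A=x+R+2s$, $s\ge0$,
is missed only if $\hat k>R+s$ or $\hat y_A<y_A-s$. By Lemma~\ref{lem:margin} and
Fact~\ref{fact:okamoto}, this has probability at most $4e^{-s^2/2}$. So every
non-empty TFI is missed with probability at most $\phi(y_A-x-R)$. By
Lemma~\ref{lem:average} with $a=w+5$, the integral of the missed fraction over the
regular $x$ is at most $\int_0^Hg+(2w+22)H$. The other points contribute at most $2H$
by Lemma~\ref{lem:regular}. The substitution $x=\sqrt{2n}\,u$ concludes the proof.
\end{proof}

For $\theta_0>0$ the number of items enters only through $x_1$. For fixed $\delta$, a
sample of size $O(m/\theta_0+H^3/\eta^2)$ therefore makes the integral over
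$\theta\ge2\theta_0$ at most $\eta$.

\begin{corollary}\label{cor:upper}
$\Opt\le(1-\delta+o(1))\Phi$ and $\Opt[\theta_1,\theta_2]=O(\Phi)$. Both quantities
are at most $1-\delta$.
\end{corollary}
\begin{proof}
By~\eqref{eq:order}, $m/\sqrt n=o(\Phi)$. Fix $\delta'\in(0,\delta)$. Report all
itemsets with probability $\delta-\delta'$, and otherwise run the algorithm with
parameter $\delta'$. This is valid and gives $\Opt\le(1-\delta+\delta'+o(1))\Phi$ for
every $\delta'$. The second bound holds because $\sqrt\theta$ has a bounded density
when $\theta$ is uniform in $[\theta_1,\theta_2]$. For the last claim, report
everything with probability $\delta$ and nothing otherwise.
\end{proof}

\paragraph{Computing $\hat Z$.}
The itemsets with $\hat y_A<x-w-\sqrt m$ contribute at most $2$ to $\hat Z$. Replacing
their contribution by $2$ can only increase $\hat Z$, and the bound
$\Ex\hat Z\le e^{w+5}N(x)$ in~\eqref{eq:ez} still holds. Both theorems are therefore
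unchanged, and it is enough to mine $\Ds$ once, at frequency
$(x-w-\sqrt m)_+^2/(2n)$, and keep the histogram of the frequencies.

\section{Lower bounds}\label{sec:lower}
We now draw $\pi$ at random and bound the missed fraction of an arbitrary valid
algorithm from below, on average over $\pi$. Many itemsets will have nearly the same
true frequency, slightly above $\theta$. Almost all of them are TFIs. Given the data,
however, any sizeable part of them contains too many false positives.

Fix $\eps\in(0,1/20)$. Unless stated otherwise we assume $\Phi=O(1)$, so that
$n/m^2\to\infty$ by~\eqref{eq:order}. The limits in this section are proved for
arbitrary sequences of algorithms, thresholds, and levels satisfying the hypotheses.
They are therefore uniform in these choices.

\subsection{Distributions generation.}
Let $\sigma_1,\dots,\sigma_D$ be a list of $D=\Theta(m)$ transactions, to be chosen
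later. Define
\[
S(A)=\{i:A\subseteq\sigma_i\},\quad c(A)=|S(A)|,\quad
\Lev_j=\{A:c(A)=j\},\quad N_j=|\{A:c(A)\ge j\}|\enspace.
\]
We call $\Lev_j$ a \emph{level}. Two itemsets are \emph{$v$-close} if
$|S(A)\triangle S(B)|<2vD$, and \emph{$v$-far} otherwise. Level $j$ has \emph{bounded
growth} if $N_{j-i}\le C^iN_j$ for $1\le i\le j$, with $C$ independent of $m$.

Draw $(p_1,\dots,p_D)$ from the Dirichlet distribution with all parameters equal to
$\eps n/D$. The distribution $\pi$ picks the index $i$ with probability $p_i$ and
returns $\sigma_i$. From now on, probabilities include the choice of $\pi$. The true
frequency $\tfreq(A)=\sum_{i\in S(A)}p_i$ has mean $c(A)/D$. It is constant or has a
Beta distribution whose parameters sum to $\eps n$.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item If $\sqrt n\,(j/D-\theta)\to\infty$, then
$\Ex|\Lev_j\setminus\TFI|=o(|\Lev_j|)$.
\item If level $j$ has bounded growth and $\theta\ge(j-\frac12)/D$, then the expected
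number of TFIs with $c(A)<j$ is $o(N_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim is immediate from Fact~\ref{fact:beta}. By the same fact, the
expectation in the second is at most
$N_j\sum_{i\ge1}C^i\exp(-2\eps n(i-\frac12)^2/D^2)$, and $n/D^2\to\infty$.
\end{proof}

\subsection{Levels that cannot be reported.}
Let $\mathcal O$ consist of the $n$ sampled indices and the random bits of the
algorithm, so that $\mathcal O$ determines $\Out$. If index $i$ is sampled $n_i$ times,
then, given $\mathcal O$, the vector $p$ is Dirichlet with parameters
$a_i=\eps n/D+n_i$. Their sum is $\nu=(1+\eps)n$. Let
$\bar t(A)=\Ex[\tfreq(A)\mid\mathcal O]=\sum_{i\in S(A)}a_i/\nu$.

\begin{lemma}\label{lem:code}
Let $v=\Omega(1)$ and $k\to\infty$. There is an event $\mathsf E$, determined by
$\mathcal O$ and of probability $1-o(1)$, on which the following holds. For every
collection $\mathcal K$ of $k$ pairwise $v$-far itemsets with
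\[
\sqrt\nu\,\bigl(\bar t(A)-\theta\bigr)\le(1-\eps/2)\sqrt{2v\ln k}
\qquad\text{for all }A\in\mathcal K,
\]
we have $\Pr(\mathcal K\subseteq\TFI\mid\mathcal O)=o(1)$, uniformly in $\mathcal K$
and $\mathcal O$.
\end{lemma}
\begin{proof}
Let $b_i=Da_i/\nu=D\,\Ex[p_i\mid\mathcal O]$. The $b_i$ average to $1$, and
$\Ex(b_i-1)^2\le D^2\,\mathrm{Var}(p_i)\le D/(\eps n)$. So the event
$\mathsf E=\{D^{-1}\sum_i(b_i-1)^2\le\sqrt{D/n}\}$ has probability $1-o(1)$. We
condition on a value of $\mathcal O$ in $\mathsf E$.

Write $p_i=\Gamma_i/\sum_l\Gamma_l$, with independent Gamma variables $\Gamma_i$ of
shape $a_i$ and unit scale. Let
\[
Y_i=(\Gamma_i-a_i)\sqrt{D/\nu},\qquad
X_A=\frac1{\sqrt D}\sum_iY_i\bigl(\theta-\mathbf 1_{S(A)}(i)\bigr)\enspace.
\]
Then $\sum_i\Gamma_i(\mathbf 1_{S(A)}(i)-\theta)=\nu(\bar t(A)-\theta)-\sqrt\nu X_A$,
so
\begin{equation}\label{eq:iff}
A\notin\TFI\iff X_A>\sqrt\nu\,\bigl(\bar t(A)-\theta\bigr)\enspace.
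\end{equation}

As its shape grows, a standardized Gamma variable converges to a standard normal in
distribution and in second moment. The two can therefore be coupled with vanishing
mean square distance. Since $a_i\ge\eps n/D\to\infty$, we can couple each
$Y_i/\sqrt{b_i}$ with a standard normal $W_i$, independently over $i$, with mean square
distance at most some $\omega=o(1)$. Then
\[
\frac1D\sum_i\Ex(Y_i-W_i)^2\le\frac1D\sum_i\Bigl(2b_i\omega+2(\sqrt{b_i}-1)^2\Bigr)
\le2\omega+2\sqrt{D/n}=o(1)\enspace.
\]
Define $G_A$ like $X_A$, with $W_i$ in place of $Y_i$. By Fact~\ref{fact:max}(2),
$\Ex\max_{\mathcal K}|X_A-G_A|=o(\sqrt{\ln k})$. The $G_A$ have variance at most $1$,
and $\Ex(G_A-G_B)^2=|S(A)\triangle S(B)|/D\ge2v$ for distinct $A,B\in\mathcal K$. By
Fact~\ref{fact:max}(1) and the inequalities of Chebyshev and Markov,
$\max_{\mathcal K}X_A>(1-\eps/2)\sqrt{2v\ln k}$ with probability $1-o(1)$. The claim
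follows from~\eqref{eq:iff}.
\end{proof}

We turn one false positive into many by splitting the output into disjoint
collections of this kind.

\begin{lemma}\label{lem:hidden}
Let $v=\Omega(1)$, $K\to\infty$, and $\Delta=\sqrt{2v(\ln K)/n}$. Suppose that
$\Lev_j\ne\emptyset$ and
\begin{enumerate}
\item[(a)] every $A\in\Lev_j$ is $v$-close to at most $|\Lev_j|/K$ members of $\Lev_j$,
itself included;
\item[(b)] $\alpha K\,\Ex|\TFI|=o(|\Lev_j|)$;
\item[(c)] $j/D-\theta\le(1-3\eps)\Delta$.
\end{enumerate}
Then, for every fixed $\gamma>0$,
$\Pr\bigl(\Out\text{ is precise and }|\Out\cap\Lev_j|\ge3\gamma|\Lev_j|\bigr)=o(1)$.
\end{lemma}
\begin{proof}
For $A\in\Lev_j$, the variable $\bar t(A)$ has mean $j/D$ and variance at most
$1/(4\eps n)$. Since $n\Delta^2\to\infty$, with probability $1-o(1)$ at most
$\gamma|\Lev_j|$ members of $\Lev_j$ have $\bar t(A)>j/D+\eps\Delta$. Condition on a
value of $\mathcal O$ for which this holds, $\mathsf E$ holds, and
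$|\Out\cap\Lev_j|\ge3\gamma|\Lev_j|$. Let $k=\lfloor\gamma K\rfloor$. By~(c), for large
$m$ at least $2\gamma|\Lev_j|$ members of $\Out\cap\Lev_j$ satisfy
\[
\sqrt\nu\,\bigl(\bar t(A)-\theta\bigr)\le\sqrt{1+\eps}\,(1-2\eps)\sqrt{2v\ln K}
\le(1-\eps/2)\sqrt{2v\ln k}\enspace.
\]
By~(a), a greedy choice finds $k$ pairwise $v$-far itemsets in any set of at least
$\gamma|\Lev_j|$ of them. Removing such collections one after the other, we obtain at
least $\gamma|\Lev_j|/k\ge|\Lev_j|/K$ disjoint collections to which
Lemma~\ref{lem:code} applies. By Markov's inequality, with conditional probability
$1-o(1)$ at least half of them contain a false positive, and then
$|\Out\setminus\TFI|\ge|\Lev_j|/(2K)$.

A precise output has
$|\Out\setminus\TFI|\le\frac\alpha{1-\alpha}|\TFI|\le2\alpha|\TFI|$. Together, the two
inequalities give $4\alpha K|\TFI|\ge|\Lev_j|$. By~(b) this event has unconditional
probability $o(1)$.
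\end{proof}

\begin{corollary}\label{cor:level}
Let $v,K,\Delta$ be as above, with $\alpha K\to0$ and $D\Delta\to0$. Suppose that level
$j$ satisfies~(a), has bounded growth, and has $q_j=|\Lev_j|/N_j=\Omega(1)$. Then
\[
\Ex\,\miss(\pi,\theta)\ge(1-\delta-o(1))\,q_j\qquad\text{for all }
\theta\in I_j=\bigl[\,j/D-(1-3\eps)\Delta,\ j/D-\eps\Delta\,\bigr]\enspace.
\]
\end{corollary}
\begin{proof}
Fix a small $\gamma>0$. By Lemma~\ref{lem:count}, condition~(b) holds, and with
probability $1-o(1)$ we have $|\TFI|\le(1+\gamma)N_j$ and
$|\Lev_j\cap\TFI|\ge(1-\gamma)|\Lev_j|$. The output is precise with probability at
least $1-\delta$, so Lemma~\ref{lem:hidden} gives $|\Out\cap\Lev_j|<3\gamma|\Lev_j|$
with probability at least $1-\delta-o(1)$. When all this happens, at least a fraction
$q_j(1-4\gamma)/(1+\gamma)$ of the TFIs is missed. Let $\gamma\to0$.
\end{proof}

\subsection{The exact constant.}
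To match Corol.~\ref{cor:upper}, two more properties are needed. Most pairs in a level
must have almost disjoint supports, so that the union bound is tight. The levels must
also be thin, so that $q_j$ is close to $\ln(N_j/N_{j+1})$. Random transactions give
the first property, and a small set of additional items gives the second.

\begin{lemma}\label{lem:list}
For large $m$ there is a list of $D=\Theta(m)$ transactions such that
\begin{enumerate}
\item[(i)] $c(A)=\Omega(D)$, uniformly over all itemsets $A$;
\item[(ii)] every $A\in\Lev_j$ is $v_j$-close to at most $e^{\eps m}$ members of
$\Lev_j$, where $v_j=(1-\eps)j/D$;
\item[(iii)] $N_{j+1}\ge(1-\eps)N_j$ whenever $N_j\ge e^{\eps m}$.
\end{enumerate}
The implied constants depend only on $\eps$.
\end{lemma}
\begin{proof}
Let $\psi(z)$ be the binary entropy of $z$, in nats, for $0\le z\le1/2$, and let
$\psi(z)=\ln2$ for $z>1/2$. This function is non-decreasing and subadditive. Uniformly
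in $z\ge0$, a set of size $m'$ has between $e^{m'\psi(z)-o(m')}$ and $e^{m'\psi(z)}$
subsets of size at most $zm'$. Choose constants $\beta>0$, $\zeta\in(0,1/2]$, and
$\lambda\ge1$ with
\[
\psi(\beta)\le\eps/10,\qquad\psi(3\zeta)\le\eps^3/64,\qquad
e^{1-\lambda\beta/2}\le\eps\enspace,
\]
and then a constant $\xi>0$ that is sufficiently small in terms of $\lambda$ and
$\zeta$. Let $D=\lceil m/\xi^2\rceil$.

Split $\Itm$ into $r=\lfloor\eps m\rfloor$ \emph{auxiliary} items and $m'=m-r$
\emph{main} items, and write $A'$ for the set of main items in $A$. The list contains
the transaction $\Itm\setminus\{a\}$ for each auxiliary item $a$. It also contains
$D-r$ independent random transactions. Each of them has all the auxiliary items, and
has each main item independently with probability $e^{-\lambda/m'}$. If $c_0(A')$ is
the number of random transactions containing $A'$, then
\begin{equation}\label{eq:split}
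c(A)=c_0(A')+r-|A\setminus A'|\enspace.
\end{equation}
By Hoeffding's inequality, the probability that some $c_0(A')$ is farther than $\xi D$
from its mean is at most $2^{m+1}e^{-2m}<1$. Fix an outcome in which none is. As
$r\le\xi^2D$, we get $|c(A)/D-e^{-\lambda|A'|/m'}|\le2\xi$, and for small $\xi$
\begin{equation}\label{eq:profile}
\left|\ln\frac D{c(A)}-\frac{\lambda|A'|}{m'}\right|\le\zeta
\qquad\text{for all }A\enspace.
\end{equation}
In particular $c(A)\ge e^{-\lambda-1}D$, which is~(i).

Let $A,B\in\Lev_j$ with $|A'\triangle B'|\ge\beta m'$, and say
$|B'\setminus A'|\ge\beta m'/2$. By~\eqref{eq:profile},
$c(A\cup B)\le je^{2\zeta-\lambda\beta/2}\le\eps j$. Hence
$|S(A)\triangle S(B)|=2(j-c(A\cup B))\ge2v_jD$. So at most
$2^re^{m\psi(\beta)}\le e^{\eps m}$ members of $\Lev_j$ are $v_j$-close to $A$, which
is~(ii).

For~(iii) we may assume $\Lev_j\ne\emptyset$, so that $e^{-\lambda-1}D\le j\le D$. Let
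$z=\lambda^{-1}\ln(D/j)$. By~\eqref{eq:profile},
\[
|A'|\le(z-\zeta)m'\ \Longrightarrow\ c(A)\ge j\ \Longrightarrow\ |A'|\le(z+\zeta)m'\enspace.
\]
We have $z\ge\zeta$, since otherwise $N_j\le2^re^{m\psi(2\zeta)}<e^{\eps m}$. For small
$\xi$ we also have $\ln(j/(j-r))\le\zeta$, so $c(A)\ge j-r$ implies
$|A'|\le(z+2\zeta)m'$. Therefore
\begin{equation}\label{eq:coarse}
N_{j-r}/N_j\le e^{m'(\psi(z+2\zeta)-\psi(z-\zeta))+o(m)}\le e^{\eps^3m/64+o(m)}\enspace.
\end{equation}
Let $M_i$ be the number of sets $A'$ of main items with $c_0(A')\ge i$.
By~\eqref{eq:split},
\[
N_j=\sum_{b=0}^r\binom rbM_{j-b},\qquad
N_{j+1}\ge\sum_{b=0}^{r-1}\binom r{b+1}M_{j-b},\qquad
N_{j-r}\ge2^rM_{j-r}\enspace.
\]
By Hoeffding's inequality, the terms of the first sum with $b>(\frac12+\frac\eps8)r$
add up to at most $e^{-\eps^2r/32}\,2^rM_{j-r}\le e^{-\eps^2r/32}N_{j-r}$. This is
$o(N_j)$ by~\eqref{eq:coarse}. For the other terms,
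$\binom r{b+1}/\binom rb=(r-b)/(b+1)\ge1-\eps/2$ when $m$ is large. Hence
$N_{j+1}\ge(1-\eps/2)(1-o(1))N_j$, which gives~(iii).
\end{proof}

\begin{theorem}\label{thm:sharp}
If $\Phi\to0$, then $\Opt=(1-\delta+o(1))\,\Phi$.
\end{theorem}
\begin{proof}
The upper bound is in Corol.~\ref{cor:upper}. For the lower bound we use the list of
Lemma~\ref{lem:list}. Let $h_j=\ln N_j$ and $q_j=|\Lev_j|/N_j$. Call $j$ \emph{large}
if $h_j\ge3\eps m$, and \emph{good} if in addition $q_j\ge\eps m/D$. For a large $j$
let $g_j=g(h_j-2\eps m)$, so that $\eps\Lambda\le g_j^2\le\Lambda$.

For a good $j$ we take $v=v_j$ and $\ln K=(1-\eps)g_j^2$, which gives
$\Delta=(1-\eps)g_j\sqrt{2j/(Dn)}$. We check the hypotheses of
Corol.~\ref{cor:level}. We have $v=\Omega(1)$ by~(i), $K\to\infty$,
$\alpha K\le\alpha^\eps\to0$, $D\Delta=O(\Phi)\to0$, and $q_j=\Omega(1)$.
Condition~(a) follows from~(ii), because
$|\Lev_j|/K\ge q_je^{2\eps m}\ge e^{\eps m}$. Bounded growth follows from~(iii).

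The intervals $I_j$ of the good levels are disjoint and contained in $(0,1)$. The set
$\{u>0:u^2\in I_j\}$ has length at least
$(1-4\eps)\Delta/(2\sqrt{j/D})\ge(1-5\eps)g_j/\sqrt{2n}$. A supremum over $\pi$ is at
least the average over $\pi$, so
\begin{equation}\label{eq:sum}
\Opt\ge(1-\delta-o(1))\,\frac{1-5\eps}{\sqrt{2n}}\sum_{j\ \mathrm{good}}q_jg_j\enspace.
\end{equation}

For a large $j$, property~(iii) gives $q_j\le\eps$, and so
$h_j-h_{j+1}=-\ln(1-q_j)\le q_j/(1-\eps)$. The intervals $(h_{j+1},h_j]$ of the large
$j$ cover $[3\eps m,m\ln2]$. Therefore
\[
\sum_{j\ \mathrm{large}}q_jg_j\ge(1-\eps)\int_{3\eps m}^{m\ln2}g(y-2\eps m)\,dy
\ge(1-\eps)\int_0^{m\ln2}g(y)\,dy-3\eps m\sqrt\Lambda\enspace.
\]
At most $D$ levels are non-empty, so the large levels that are not good contribute at
most $\eps m\sqrt\Lambda$. By~\eqref{eq:order}, the sum in~\eqref{eq:sum} is at least
$(1-13\eps)\sqrt{2n}\,\Phi$. Since $\eps$ is arbitrary, the theorem follows.
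\end{proof}

\subsection{Arbitrary intervals of thresholds.}
The distributions just constructed are hard at small thresholds. A simpler list, close
to the survey of Sect.~\ref{sec:intro}, shows that the critical sample size is the same
at all thresholds.

\begin{theorem}\label{thm:window}
Fix $0<\theta_1<\theta_2<1$.
\begin{enumerate}
\item If $\Phi\to0$, then $\Opt[\theta_1,\theta_2]=\Theta(\Phi)$.
\item If $\Phi\to\infty$, then $\Opt[\theta_1,\theta_2]\to1-\delta$ and
$\Opt\to1-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are in Corol.~\ref{cor:upper}. Fix an integer $b$ with
$2^b\ge8/\theta_1$. Take $D=\lfloor m/b\rfloor$ disjoint blocks of $b$ items, and let
$\sigma_i$ be the complement of block $i$ in $\Itm$. Every $j$-subset of
$\{1,\dots,D\}$ is the set $S(A)$ of exactly $2^{m-bD}(2^b-1)^{D-j}$ itemsets, so
\[
\frac{|\Lev_{j+1}|}{|\Lev_j|}=\frac{D-j}{(j+1)(2^b-1)}\enspace.
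\]
This ratio is at most $1/2$ for $j\ge\theta_1D/2$, and at least a positive constant for
$j\le(1+\theta_2)D/2$. A level between these two bounds therefore has bounded growth,
$q_j\ge1/2$, and $N_{j+i}\le2^{-i}N_j$ for $i\ge0$.

The fraction of such a level that is $v$-close to a given itemset is at most
$e^{D\psi(2v)}/\binom Dj$, with $\psi$ as in the proof of Lemma~\ref{lem:list}. This is
at most $e^{-\kappa m}$ for suitable constants $v>0$ and $\kappa\in(0,1/2]$. Take
$K=e^{\kappa\Lambda}$. Then~(a) holds, $\alpha K\le\sqrt\alpha\to0$, and
$D\Delta=\Theta(\Phi)$.

If $\Phi\to0$, then Corol.~\ref{cor:level} applies. It gives $\Omega(D)$ disjoint
intervals $I_j\subseteq[\theta_1,\theta_2]$, each of length $(1-4\eps)\Delta$, on which
$\Ex\,\miss(\pi,\theta)\ge(1-\delta-o(1))/2$. This proves the first claim.

Now let $\Phi\to\infty$, and fix an integer $L$. An algorithm may ignore part of its
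input, so it suffices to prove the lower bound for a larger $n$. We increase $n$ until
$L\le(1-3\eps)D\Delta\le L+1$. Then $\Phi=O(1)$ and the lemmas of this section apply.
Let $\theta\in[\theta_1,\theta_2]$ and $j=\lfloor\theta D\rfloor$. By
Lemma~\ref{lem:count}, $\Ex|\TFI|=O(N_j)$, and with probability $1-o(1)$
\[
|\{A\in\TFI:c(A)<j\}|=o(N_j)\qquad\text{and}\qquad
|\TFI|\ge|\Lev_{j+2}|/2\ge c'N_j\enspace,
\]
where $c'>0$ does not depend on $L$. Lemma~\ref{lem:hidden} applies to each of the
levels $j,\dots,j+L-1$. So with probability at least $1-\delta-o(1)$ only $o(N_j)$ of
their members are reported. The higher levels contain at most $2^{-L}N_j$ itemsets.
Hence, uniformly in $\theta\in[\theta_1,\theta_2]$,
\[
\Ex\,\miss(\pi,\theta)\ge(1-\delta)(1-2^{-L}/c')-o(1)\enspace.
\]
The law of $\pi$ does not depend on $\theta$, so we can integrate over $\theta$ and let
$L\to\infty$. This proves the claim for $\Opt[\theta_1,\theta_2]$. It also gives
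$\liminf\Opt\ge(1-\delta)(\sqrt{\theta_2}-\sqrt{\theta_1})$, and we let $\theta_1\to0$
and $\theta_2\to1$.
\end{proof}

\section{Conclusions}\label{sec:concl}
Estimating the frequencies of all itemsets takes a sample linear in the number of
items. Finding almost all the TFIs at most thresholds takes, in the worst case, a
nearly quadratic sample if a slowly vanishing fraction of false positives is
tolerated, and a cubic one if none is. The quantity $\Phi$ in~\eqref{eq:phi} gives the
trade-off between precision and recall with its exact leading constant.

Our algorithm never uses the inclusion order on itemsets, so its guarantees hold for
any $2^m$ events, one of which is certain. In the worst case, then, the itemsets on $m$
items are asymptotically as hard as any such family. Borders, VC-dimension, and
Rademacher averages can improve the recall on particular distributions, but they cannot
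improve the constant in Thm.~\ref{thm:sharp}.

Some questions remain. We have not determined the constant for a fixed interval of
thresholds, or the limit of $\Opt$ when $\Phi$ tends to a positive number. We also have
not optimized the lower-order term of Thm.~\ref{thm:recall}, which dominates unless
$g(H)$ is large, and we make no claim about performance on benchmark datasets.

\begin{thebibliography}{99}\small
\bibitem{AbrahamCR24} K.~Abraham, I.~Castillo, and \'E.~Roquain. Sharp multiple testing
boundary for sparse sequences. \emph{Ann. Statist.}, 2024. arXiv:2109.13601.
\bibitem{AgrawalIS93} R.~Agrawal, T.~Imieli\'nski, and A.~Swami. Mining association
rules between sets of items in large databases. \emph{SIGMOD}, 1993.
\bibitem{AriasCastroC17} E.~Arias-Castro and S.~Chen. Distribution-free multiple
testing. \emph{Electron. J. Stat.}, 2017.
\bibitem{BoucheronLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration
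Inequalities}. Oxford University Press, 2013.
\bibitem{ChakaravarthyPS09} V.~T. Chakaravarthy, V.~Pandit, and Y.~Sabharwal. Analysis
of sampling techniques for association rule mining. \emph{ICDT}, 2009.
\bibitem{ImpagliazzoLPS22} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell.
Reproducibility in learning. \emph{STOC}, 2022.
\bibitem{LangfordM04} J.~Langford and D.~McAllester. Computable shell decomposition
bounds. \emph{J. Mach. Learn. Res.}, 2004.
\bibitem{LehmannR05} E.~L. Lehmann and J.~P. Romano. Generalizations of the familywise
error rate. \emph{Ann. Statist.}, 2005.
\bibitem{LibertyMTU16} E.~Liberty, M.~Mitzenmacher, J.~Thaler, and J.~Ullman. Space
lower bounds for itemset frequency sketches. \emph{PODS}, 2016. arXiv:1407.3740.
\bibitem{MarchalA17} O.~Marchal and J.~Arbel. On the sub-Gaussianity of the Beta and
Dirichlet distributions. \emph{Electron. Commun. Probab.}, 2017.
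\bibitem{Okamoto59} M.~Okamoto. Some inequalities relating to the partial sum of
binomial probabilities. \emph{Ann. Inst. Statist. Math.}, 10:29--35, 1959.
\bibitem{PellegrinaCVR20} L.~Pellegrina, C.~Cousins, F.~Vandin, and M.~Riondato.
MCRapper: Monte-Carlo Rademacher averages for poset families and approximate pattern
mining. \emph{KDD}, 2020. arXiv:2006.09085.
\bibitem{RabinovichRJW20} M.~Rabinovich, A.~Ramdas, M.~I. Jordan, and M.~J. Wainwright.
Optimal rates and trade-offs in multiple testing. \emph{Statist. Sinica}, 2020.
arXiv:1705.05391.
\bibitem{RiondatoU14} M.~Riondato and E.~Upfal. Efficient discovery of association
rules and frequent itemsets through sampling with tight performance guarantees.
\emph{ACM Trans. Knowl. Discov. Data}, 2014. arXiv:1111.6937.
\bibitem{RiondatoU15} M.~Riondato and E.~Upfal. Mining frequent itemsets through
progressive sampling with Rademacher averages. \emph{KDD}, 2015.
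\bibitem{RiondatoV14} M.~Riondato and F.~Vandin. Finding the true frequent itemsets.
\emph{SDM}, 2014. arXiv:1301.1218.
\bibitem{Toivonen96} H.~Toivonen. Sampling large databases for association rules.
\emph{VLDB}, 1996.
\end{thebibliography}

\end{document}
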